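\documentclass[fleqn,11pt]{article}
\usepackage{fullpage}
\usepackage[boxed]{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\adv}{adv}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{The Exact Minimax Learning Curve of Large-Margin Voting Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Margins are the standard explanation of why boosted classifiers generalize. Gr{\o}nlund, Kamma, Larsen, Mathiasen and Nelson (2019) showed that even if some vote over $N$ hypotheses has margin $\theta$ on all the data, every algorithm with $m$ samples can be forced to err with probability $\Omega(\ln N/(\theta^2m))$. We determine exactly how far this lower bound can be raised. As $N\theta^2\to\infty$, the minimax error is
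\[
\Big(\frac12+o(1)\Big)\min\Big\{1,\ \frac{\ln(N\theta^2)}{mK(\theta)}\Big\},
\]
uniformly in $m$ and $\theta$, where $K(\theta)$ is the capacity of the binary symmetric channel with crossover probability $(1-\theta)/2$. In particular, there is a sharp sample threshold below which no algorithm has a constant advantage over random guessing. We also find the exact minimax error for non-separable data, in terms of the hinge loss and of other convex margin losses. Lower bounds supported on a shattered set cannot reach this curve. Ours hide a majority vote in the distribution of the points.
\end{abstract}

\section{Introduction}
\emph{Boosting algorithms} such as AdaBoost~\cite{FS97} classify by a weighted vote among simple hypotheses. Their input is a sample $S$ of $m$ labeled points, drawn independently from an unknown distribution $\D$ over $\Xs\times\{-1,1\}$. The voters come from a \emph{hypothesis set} $\Hs$ of $N$ functions $\Xs\to\{-1,1\}$. A \emph{voting classifier} is a member $f$ of the convex hull $C(\Hs)$, and it predicts $\sign(f(x))$. The \emph{margin} of $f$ on $(x,y)$ is $yf(x)\in[-1,1]$, the amount by which the correct label wins the vote.

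Schapire et al.~\cite{SFBL98} proved that large margins on $S$ imply a small out-of-sample error, however many voters take part. Their bound was strengthened by Breiman~\cite{B99} and by Gao and Zhou~\cite{GZ13}. The first lower bounds are due to Gr{\o}nlund et al.~\cite{GKLMN19}, and they are of two kinds. The \emph{existential} bound exhibits one voting classifier with good margins and large error. The \emph{algorithmic} bound applies to every learner. It gives a hypothesis set such that, for each algorithm, there is a distribution on which the following happens with probability $1/100$. Some voting classifier has margin at least $\theta$ on all but a $\tau$ fraction of $S$, and the algorithm has error at least
\begin{equation}\label{eq:source}
\tau+\Omega\left(\frac{\ln|\Hs|}{m\theta^2}+\sqrt{\tau\cdot\frac{\ln|\Hs|}{m\theta^2}}\right).
\end{equation}
Here $\theta<1/40$, $\tau\le 49/100$ and $m=\Omega(\theta^{-2}\ln|\Hs|)$.

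For $\tau=0$ the order of \eqref{eq:source} is now known to be optimal~\cite{LR22}. The order alone does not tell us the shape of the learning curve. For instance, the hard distributions behind \eqref{eq:source} live on about $\theta^{-2}\ln|\Hs|$ points. A learner with a small constant fraction of that many samples already beats guessing by a constant, simply by memorizing them. Does a large margin always allow such early progress? If not, at what sample size does learning begin, and how fast does the error fall afterwards?

\subsection{Our Results}
We answer these questions with a lower bound and an upper bound that agree up to a factor $1+o(1)$.

We need some notation. A \emph{learning algorithm} is a possibly randomized map from samples to classifiers $g:\Xs\to\{-1,1\}$. It may know $\Hs$ and all parameters, and its output need not be a vote. We write $\err_\D(g)=\Pr_{(x,y)\sim\D}[g(x)\ne y]$. The \emph{hinge loss} at scale $\theta$ is
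\[
\ell_\theta(v)=\tfrac12\max\{0,\,1-v/\theta\},
\]
which is $0$ at margin $\theta$ and $1$ at margin $-\theta$. We call $\D$ \emph{$(\theta,\tau)$-separable} if some $f\in C(\Hs)$ has $\E_\D[\ell_\theta(yf(x))]\le\tau$. For $\tau=0$ this says that $f$ has margin at least $\theta$ almost surely. For $t\in[0,1]$ let
\[
K(t)=\frac{1+t}{2}\ln(1+t)+\frac{1-t}{2}\ln(1-t)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)}.
\]
This is the capacity, in nats, of the channel that flips a bit with probability $(1-t)/2$. The series gives $t^2/2\le K(t)\le t^2$. Given $\theta$ and $\tau$, define
\begin{equation}\label{eq:gamma}
F(p)=2p\,K\big(\theta(1-\tau/p)\big)\ \text{ for }p>\tau,\qquad \Gamma(\rho)=\min\{1/2,\,F^{-1}(\rho)\}\ \text{ for }\rho>0.
\end{equation}
The inverse exists by Claim~\ref{c:F} below. Throughout the paper, $W=N\theta^2$. Our main theorem is the following.

\begin{theorem}\label{th:lower}
For every $\eps\in(0,1)$ there is a constant $C>0$ for which the following holds. For every $N$ there are a set $\Xs$ and a set $\Hs$ of $N$ hypotheses over $\Xs$ with this property. Let $\theta\in(0,1)$, $\tau\in[0,49/100]$ and $m\ge1$ satisfy $W\ge(\ln(10+\tau\theta^2m))^C$, and put $\Gamma=\Gamma(m^{-1}\ln W)$. Then for every learning algorithm $\A$ there is a $(\theta,\tau)$-separable distribution $\D$ such that, with probability at least $1-\eps$ over $S\sim\D^m$ and the coins of $\A$,
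\[
\err_\D(\A(S))\ge\tau+(1-\eps)(\Gamma-\tau).
\]
\end{theorem}

For $\tau=0$ the hypothesis only asks that $W$ exceed a constant. For $\tau>0$ it also excludes sample sizes that are exponential in a power of $W$. Our second theorem shows that the bound cannot be raised further.

\begin{theorem}\label{th:upper}
Let $\theta\in(0,1)$, $\tau\in[0,49/100]$, $m\ge1$, and let $\Hs$ be any set of $N\ge2$ hypotheses.
\begin{enumerate}
\item Some algorithm has expected error at most $\Gamma(m^{-1}\ln N)$ on every $(\theta,\tau)$-separable distribution.
\item Let $\eps\in(0,1)$ and $\Gamma=\Gamma(m^{-1}\ln W)$. If $W$ exceeds a constant depending only on $\eps$, then some algorithm has expected error at most $\tau+(1+\eps)(\Gamma-\tau)$ on every such distribution.
\end{enumerate}
Both algorithms output the sign of a voting classifier over $\Hs$ and the two constant hypotheses.
\end{theorem}

Consider first $\tau=0$, and let $m^*=\ln(N\theta^2)/K(\theta)$. The two theorems say that the minimax error is $(1/2+o(1))\min\{1,m^*/m\}$. The curve is flat until $m^*$ and is a hyperbola afterwards. Reaching any fixed expected error $p<1/2$ therefore takes $(1+o(1))\,m^*/(2p)$ samples. In particular, error $1/4$ costs only twice as many samples as the smallest constant advantage over guessing. Lemma~\ref{l:hidden} below shows more: with $(1-\eps)m^*$ samples, the advantage can be held to $W^{-\Omega(\eps^2)}$.

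For general $\tau$, put $d=\theta^{-2}\ln W$. Substituting $K(t)=(1+O(t^2))\,t^2/2$ into \eqref{eq:gamma} gives
\[
\Gamma=\min\left\{\frac12,\ \tau+\big(1+O(\theta^2)\big)\left(\frac{d}{2m}+\sqrt{\frac{\tau d}{m}+\frac{d^2}{4m^2}}\right)\right\}.
\]
Both terms of \eqref{eq:source} appear. For small $\theta$, each has constant $1$ in the range where it dominates. One difference should be kept in mind. Our $\tau$ is a hinge loss, whereas in \eqref{eq:source} it is the fraction of points with margin below $\theta$. The two coincide at $\tau=0$ and are incomparable otherwise. We do not determine the exact curve for the latter quantity when $\tau>0$.

The hinge loss also settles other convex losses when $m$ is proportional to $\ln N$. Fix a continuous, convex, non-increasing $\varphi:[-1,1]\to\mathbb{R}$ with $\varphi(0)>\varphi(1)=0$, and fix $\sigma>0$. Let
\[
R(N,m)=\sup_{|\Hs|=N}\ \inf_{\A}\ \sup_{\D}\ \E[\err_\D(\A(S))],
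\]
where $\D$ ranges over distributions for which some $f\in C(\Hs)$ has $\E_\D[\varphi(yf(x))]\le\sigma$.

\begin{theorem}\label{th:convex}
Let $\rho>0$, and let $t\in(0,1)$ be the unique solution of $\sigma K(t)=\rho\,\varphi(t)$. If $N\to\infty$ and $m^{-1}\ln N\to\rho$, then $R(N,m)\to\frac12\min\{1,\rho/K(t)\}$.
\end{theorem}

After subtracting a constant, this covers the exponential loss of AdaBoost and the logistic loss at any fixed scale. The choice $\varphi(v)=(1-v)/2$ is agnostic learning of a finite class whose best member has error at most $\sigma$.

\subsection{Related Work}
The existential bound of~\cite{GKLMN19} was improved in~\cite{GKL20} and then matched up to constants by Larsen and Schalburg~\cite{LS25}. H{\o}gsgaard~\cite{H26} matched it for VC classes at zero margin loss. On the algorithmic side, Larsen and Ritzert~\cite{LR22} found the order of the sample complexity of weak-to-strong learning. Da Cunha, Larsen and Zou~\cite{CLZ26} characterize this order for each hypothesis set by the largest set that it shatters with a margin. These results leave the constants open and give no sample threshold. Sharp constants are known in some settings without margins, for example for realizable learning of VC classes~\cite{LLS01} and for prediction with expert advice~\cite{CFHHSW97}.

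Our main contribution is the lower bound. Its block structure is that of sparse superposition codes~\cite{JB12}, and its conclusion resembles the all-or-nothing phenomenon in sparse regression~\cite{RXZ19}. The proof uses Arimoto's moment argument for the strong converse to channel coding~\cite{A73}, and a correlation argument from statistical query lower bounds~\cite{FGRVX17}. Golovnev, P\'al and Sz\"or\'enyi~\cite{GPS19} earlier used an unknown distribution on the cube to make a single coordinate hard to learn.

The algorithm in the first part of Theorem~\ref{th:upper} is a form of Littlestone's normalized Winnow~\cite{L89}, whose deterministic mistake bound $\ln N/K(\theta)$ is classical. Randomized prediction~\cite{AW98}, hinge loss analyses~\cite{GW98} and the conversion to a batch learner~\cite{HW95} are also standard. We give the full argument because every constant matters. A reduction of the logarithm like that from $\ln N$ to $\ln(N\theta^2)$ is familiar, up to constants, from convex aggregation~\cite{T03}.

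\section{Proof Overview}\label{sec:overview}
We describe the case $\tau=0$ first, and begin with the reason a new construction is needed.

\paragraph{The Limits of Shattering.} The proof of \eqref{eq:source} follows Ehrenfeucht et al.~\cite{EHKV89} and labels a set of $u$ points at random. If every labeling of the set is attainable with margin $\theta$, then $u\le\ln N/K(\theta)$. (Apply Lemma~\ref{l:winnow} below with $t=\theta$, $a=0$ and uniformly random labels.) On $u$ points with masses $p_1,\dots,p_u$, a learner that memorizes its sample and guesses elsewhere has expected error
\[
\frac12\sum_ip_i(1-p_i)^m\le\frac{u}{2em}.
\]
For fixed $\theta$ and $m\ge m^*$ this is below the true curve by a factor $e$. The loss comes from repeated points, so we use a domain that is far too large to shatter.

\paragraph{A Hidden Majority.} Let the points be $x\in\{-1,1\}^N$, and let the hypotheses be the coordinates $h_j(x)=x_j$. Split the coordinates into $T$ blocks, with $T$ somewhat larger than $\theta^{-2}$, and secretly choose one voter in each block. To draw an example, pick $y$ uniformly, give each secret voter an independent bias slightly above $\theta$ towards $y$, and let all other coordinates be fair coins. The average of the secret voters then has margin at least $\theta$ on nearly every example, and we discard the other examples.

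Finding the secret voter of a block amounts to decoding one of about $W$ random codewords sent through a binary symmetric channel. With fewer than $\ln W/K(\theta)$ examples, the rate exceeds capacity and decoding fails. We must still rule out a learner that predicts well by pooling weak evidence from all the blocks. To do so, we bound the advantage of any classifier by the overlap of two independent draws from the posterior distribution of the secret set. This gives our main lemma, stated for a general bias $t\le\theta$.

\begin{lemma}\label{l:hidden}
For every $\eps\in(0,1)$ there is a constant $C>0$ such that the following holds with $c=\eps^2/288$. Let $0<t\le\theta<1$ and $W\ge(\ln(10\theta/t))^C$. Then there is a finite family $\{P_J\}$ of distributions over $\{-1,1\}^N\times\{-1,1\}$, with voting classifiers $f_J$ over the coordinates, such that
\begin{enumerate}
\item $\E_{P_J}[\ell_\theta(yf_J(x))]\le\frac12(1-t/\theta)$ for every $J$; and
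\item for every integer $s\ge0$ with $sK(t)\le(1-\eps)\ln W$ and every algorithm $\A$, if $J$ is uniform and $S\sim P_J^s$, then
\[
\Pr\left[\err_{P_J}(\A(S))\le\frac12-W^{-c}\cdot\frac t\theta\right]\le W^{-c}.
\]
\end{enumerate}
\end{lemma}

For a larger sample size $m$, we give $P_J$ a total mass of $2p$ and put the remaining mass on one easy point. The learner then has error about $p$, provided that $2pmK(t)$ is slightly below $\ln W$. The hinge loss of $f_J$ is at most $p(1-t/\theta)$. Setting this equal to $\tau$ yields \eqref{eq:gamma}.

\paragraph{Matching Upper Bound.} Winnow keeps weights on the hypotheses and moves them towards those that vote correctly. If we predict with a random threshold, each expected mistake lowers the relative entropy from the target weights by $2K(\theta)$. This entropy starts at no more than $\ln N$, and at about $\ln W$ or less if no target weight is much larger than $\theta^2$. We remove the large weights by trying all their rounded values, at a negligible cost.

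\section{Exact Margin-Based Bounds}
This section derives the three theorems from Lemma~\ref{l:hidden}, which is proved in Section~\ref{sec:hidden}. We first record the properties of $F$ that we need.

\begin{claim}\label{c:F}
The function $F$ is an increasing bijection from $(\tau,\infty)$ to $(0,\infty)$. The ratio $F(p)/(p-\tau)$ is non-decreasing, and $F(p)\le2\theta^2(p-\tau)^2/p$.
\end{claim}
\begin{proof}
The quantity $t=\theta(1-\tau/p)$ is positive, continuous and non-decreasing in $p$, and $F(p)=2\theta(p-\tau)K(t)/t$. By the series for $K$, the function $K(t)/t$ is positive, continuous, increasing and at most $t$. All the assertions follow.
\end{proof}

\subsection{Proof of the Algorithmic Lower Bound}
Let $\Xs=\{-1,1\}^N\cup\{\xi\}$ and $\Hs=\{h_1,\dots,h_N\}$, where $h_j(x)=x_j$ on the cube and $h_j(\xi)=1$. Every voting classifier has margin $1$ on $(\xi,1)$. Given $\beta\in(0,1]$, let $\D_J$ draw from $P_J$ with probability $\beta$ and return $(\xi,1)$ otherwise.

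\begin{lemma}\label{l:mix}
For every $\eps\in(0,1)$ there is a constant $C>0$ such that the following holds. Suppose that $0<t\le\theta<1$, $W\ge(\ln(10\theta/t))^C$ and $\beta mK(t)\le(1-\eps)\ln W$. Take the family given by Lemma~\ref{l:hidden} for $\eps/2$. Then for every algorithm $\A$ there is a $J$ such that, with probability at least $1-\eps$ over $S\sim\D_J^m$ and the coins of $\A$,
\[
\err_{\D_J}(\A(S))\ge\frac\beta2\left(1-\frac{\eps t}{\theta}\right).
\]
\end{lemma}

We deduce the theorem first and prove the lemma afterwards.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Set $p=\tau+(1-\eps/2)(\Gamma-\tau)$, $\beta=2p\le1$ and $t=\theta(1-\tau/p)$. We verify the hypotheses of Lemma~\ref{l:mix} for $\eps/2$. By Claim~\ref{c:F},
\[
\beta mK(t)=mF(p)\le(1-\eps/2)\,mF(\Gamma)\le(1-\eps/2)\ln W.
\]
Next, $\theta/t=p/(p-\tau)\le2\Gamma/(\Gamma-\tau)$. If $\Gamma=1/2$ or $\Gamma\ge2\tau$, then $\Gamma/(\Gamma-\tau)\le50$. Otherwise $mF(\Gamma)=\ln W\ge1$, and Claim~\ref{c:F} gives $\Gamma^2/(\Gamma-\tau)^2\le2\Gamma\theta^2m\le4\tau\theta^2m$. In both cases
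\[
10\theta/t\le1000+40\sqrt{\tau\theta^2m}\le(10+\tau\theta^2m)^4.
\]
Hence $\ln(10\theta/t)\le(\ln(10+\tau\theta^2m))^3$, and the condition on $W$ holds if the constant in the theorem is large enough.

By the first part of Lemma~\ref{l:hidden}, the hinge loss of $f_J$ under $\D_J$ is at most $p(1-t/\theta)=\tau$. So every $\D_J$ is $(\theta,\tau)$-separable. By Lemma~\ref{l:mix}, for one of them the error is, with probability at least $1-\eps/2$, at least
\[
p-\frac\eps2(p-\tau)=\tau+(1-\eps/2)^2(\Gamma-\tau)\ge\tau+(1-\eps)(\Gamma-\tau).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:mix}]
Let $M=\ln W/K(t)\ge\ln W$ and $s=\lfloor(1-\eps/2)M\rfloor$. The number $Z$ of points of $S$ that come from $P_J$ is binomial, with mean and variance at most $(1-\eps)M$. By Chebyshev's inequality, $\Pr[Z>s]\le4/(\eps^2M)$. Since $W\ge2^C$, this is at most $\eps/2$ for large $C$.

Define an algorithm $\A'$ that receives $s$ examples from $P_J$ and tosses $m$ coins with heads probability $\beta$. If there are more than $s$ heads, it outputs an arbitrary classifier. Otherwise it puts a fresh example at each head and $(\xi,1)$ at each tail, and runs $\A$. We can couple $\A'$ with a run of $\A$ on $\D_J^m$ so that their outputs agree whenever $Z\le s$.

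Apply Lemma~\ref{l:hidden} to $\A'$, with $C$ so large that $W^{-c}\le\eps/2$. For uniform $J$ we get $\err_{P_J}(\A(S))\ge\frac12(1-\eps t/\theta)$ with probability at least $1-\eps$. The same then holds for some fixed $J$. Finally, $\err_{\D_J}\ge\beta\err_{P_J}$.
\end{proof}

\subsection{Proof of the Matching Upper Bound}
Now let $\Hs=\{h_1,\dots,h_N\}$ be arbitrary. Algorithm~\ref{alg:winnow} takes parameters $0<t\le\theta\le1$ with $t<1$, and an \emph{offset} $a\in\mathbb{R}_{\ge0}^N$ with $\sum_ja_j\le1$. The offset is a part of the weight vector that is never updated.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE let $\alpha=\frac12\ln\frac{1+t}{1-t}$, $G=\alpha(\theta-t)+K(t)$ and $\mu=1-\sum_ja_j$.
\STATE let $w_j=\mu/N$ for all $j\in[N]$.
\FOR{$i=1$ to $m$}
\STATE let $f_i=\sum_j(a_j+w_j)h_j$.
\STATE let $g_i=\sign(f_i-U_i)$, where $U_i$ is uniform in $[-G/t,G/t]$.
\IF{$t\,y_if_i(x_i)<G$}
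\STATE multiply each $w_j$ by $\exp(\alpha y_ih_j(x_i))$, and rescale so that $\sum_jw_j=\mu$.
\ENDIF
\ENDFOR
\RETURN $g_i$ for a uniformly random $i\in[m]$.
\end{algorithmic}
\caption{Winnow with an Offset and a Random Threshold}\label{alg:winnow}
\end{algorithm}

The output is the sign of $(f_i-U_i)/(1+|U_i|)$, which is a vote over $\Hs$ and the constants. Let $q_i=\Pr_{U_i}[g_i(x_i)\ne y_i]$. Since $f_i$ depends only on the first $i-1$ examples, the expected error of the output is $\E[\frac1m\sum_iq_i]$.

\begin{lemma}\label{l:winnow}
Let $f=\sum_j(a_j+u_j)h_j$, where $u_j\ge0$ and $\sum_ju_j=\mu$. Let $\Delta=\sum_ju_j\ln(Nu_j/\mu)$, with zero terms omitted. Then on every sequence of examples,
\[
2G\sum_{i=1}^mq_i\le\Delta+2\alpha\theta\sum_{i=1}^m\ell_\theta(y_if(x_i)).
\]
\end{lemma}

Suppose that $f$ has hinge loss at most $\tau$ under $\D$, and that $t=\theta(1-\tau/p)$ for some $p>\tau$. Then $2Gp=F(p)+2\alpha\theta\tau$, so the lemma bounds the expected error by
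\begin{equation}\label{eq:batch}
p\cdot\frac{\Delta/m+2\alpha\theta\tau}{F(p)+2\alpha\theta\tau}.
\end{equation}
This is at most $p$ whenever $\Delta\le mF(p)$.

\begin{proof}[Proof of Theorem~\ref{th:upper}]
In either part, if the value of $\Gamma$ is $1/2$, then a uniformly random constant classifier suffices. Assume that it is less than $1/2$. For the first part take $a=0$ and $p=\Gamma(m^{-1}\ln N)$. Then $\Delta\le\ln N=mF(p)$, and \eqref{eq:batch} applies.

For the second part let $\delta=\eps/11$, and define $p$ by $mF(p)=(1+\delta)\ln W$. Since $mF(\Gamma)=\ln W$, Claim~\ref{c:F} gives $p-\tau\le(1+\delta)(\Gamma-\tau)$, and in particular $p\le2\Gamma$. If $\theta>\delta$, then $\ln N\le\ln W+2\ln(1/\delta)\le mF(p)$ for large $W$, and $a=0$ again suffices.

Otherwise let $k=\lfloor\delta^2/\theta^2\rfloor\ge1$. For large $W$ we have $e\le N/k\le2W/\delta^2$. Run one copy of the algorithm, with $t=\theta(1-\tau/p)$, for each offset whose entries are multiples of $1/k$. There are $\binom{N+k}{k}\le(2eN/k)^k$ copies. For large $W$ the logarithm of this number is at most $H=2\delta^2\theta^{-2}\ln W$.

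Fix $f\in C(\Hs)$ with hinge loss at most $\tau$, and round its weights down to multiples of $1/k$. For this offset every $u_j$ is at most $1/k$, so
\[
\Delta\le\mu\ln\frac{N}{k\mu}\le\ln\frac Nk\le(1+\delta)\ln W=mF(p).
\]
The second inequality holds because $\mu\ln(N/(k\mu))$ is increasing on $[0,1]$ when $N/k\ge e$. The corresponding copy thus has $\E[\sum_iq_i]\le mp$.

We combine the copies with the Hedge algorithm of Freund and Schapire~\cite{FS97}. For $n$ experts with losses in $[0,1]$ and a parameter $\omega\in(0,1)$, its total loss is at most $(L\ln(1/\omega)+\ln n)/(1-\omega)$, where $L$ is the total loss of any one expert. With $\omega=1/(1+\nu)$, this is at most $(1+\nu)L+(1+1/\nu)\ln n$. Charge each copy its value of $q_i$ in round $i$, and set $\nu=\sqrt{H/(mp)}$. Choose a uniform round $i$, draw a copy from the distribution that Hedge uses in that round, and output that copy's $g_i$. The expected error is at most
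\[
p+2\sqrt{pH/m}+H/m.
\]
By Claim~\ref{c:F}, $H/m=2\delta^2\theta^{-2}F(\Gamma)\le4\delta^2(\Gamma-\tau)^2/\Gamma$. Using $p\le2\Gamma$, the error is at most
\[
\tau+(1+\delta+6\delta+4\delta^2)(\Gamma-\tau)\le\tau+(1+\eps)(\Gamma-\tau).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:winnow}]
The potential $\Phi=\sum_ju_j\ln(u_j/w_j)$ starts at $\Delta$. It is always non-negative, because $u$ and $w$ have the same total mass. Fix a round $i$, and write $v=y_if_i(x_i)$ and $v^*=y_if(x_i)$. It suffices to show that $\Phi$ drops by at least $2Gq_i-2\alpha\theta\ell_\theta(v^*)$.

If $tv\ge G$, then $q_i=0$ and $\Phi$ does not change. Otherwise $2Gq_i\le G-tv$. Put $z_j=y_ih_j(x_i)$ and $Z=\mu^{-1}\sum_jw_je^{\alpha z_j}$, taking $Z=1$ if $\mu=0$. The drop equals
\[
\alpha\sum_ju_jz_j-\mu\ln Z=\alpha v^*-\Big(\sum_ja_j\ln e^{\alpha z_j}+\mu\ln Z\Big).
\]
Since the logarithm is concave and $\tanh\alpha=t$, the expression in parentheses is at most
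\[
\ln\sum_j(a_j+w_j)e^{\alpha z_j}=\ln(\cosh\alpha+v\sinh\alpha)\le\ln\cosh\alpha+tv.
\]
We have $K(t)=\alpha t-\ln\cosh\alpha$, and so $G=\alpha\theta-\ln\cosh\alpha$. The drop is therefore at least $G-tv-\alpha(\theta-v^*)\ge2Gq_i-2\alpha\theta\ell_\theta(v^*)$.
\end{proof}

\subsection{Proof for General Convex Losses}
\begin{proof}[Proof of Theorem~\ref{th:convex}]
The function $\sigma K-\rho\varphi$ is continuous and strictly increasing on $[0,1]$, negative at $0$ and positive at $1$. So $t$ is well defined, and $\varphi(t)>0$. Let $p=\rho/(2K(t))=\sigma/(2\varphi(t))$.

For the lower bound, fix $\eps\in(0,1/2)$ and apply Lemma~\ref{l:mix} with $\theta=t$ and $\beta=(1-2\eps)\min\{1,2p\}$. Its hypotheses hold for large $N$. The classifier $f_J$ has margin at least $t$ on the support of $P_J$, so its $\varphi$-loss under $\D_J$ is at most $\beta\varphi(t)\le\sigma$. Thus $R(N,m)\ge(1-\eps)^2\beta/2$ for large $N$, and we let $\eps\to0$.

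For the upper bound, take a supporting line of $\varphi$ at $t$. It is positive at $t$ and at most $\varphi(1)=0$ at $1$, so it vanishes at some $\theta\in(t,1]$. As $\varphi\ge0$, we get $\varphi(v)\ge\varphi(t)\ell_\theta(v)/\ell_\theta(t)$ for all $v$. Every admissible distribution is therefore $(\theta,\tau)$-separable with
\[
\tau=\sigma\ell_\theta(t)/\varphi(t)=p(1-t/\theta).
\]
For these parameters $t=\theta(1-\tau/p)$ and $F(p)=\rho$. With $a=0$ we have $\Delta\le\ln N$, so \eqref{eq:batch} is at most $p+o(1)$. Random guessing gives $R(N,m)\le1/2$.
\end{proof}

\section{Existence of a Hidden Majority}\label{sec:hidden}
It remains to prove Lemma~\ref{l:hidden}. We take $C\ge2/c$. Since $W\ge2^C$, enlarging $C$ lets us assume that $W$ exceeds any constant depending only on $\eps$. We use this without further comment.

The function $K(v)/v^2$ extends to a positive, uniformly continuous function on $[0,1]$. Hence there is an $\eta\in(0,1/2]$, depending only on $\eps$, such that
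\begin{equation}\label{eq:b}
b=\min\{1,(1+\eta)t\}\quad\text{satisfies}\quad K(b)\le(1+\eps/4)K(t).
\end{equation}
Let $T=\lceil W^c/\theta^2\rceil\le2W^c/\theta^2$ and $n=\lfloor N/T\rfloor\ge W^{1-\eps/4}$. Fix $T$ disjoint blocks of $n$ coordinates each. The index $J$ ranges over the sets that consist of one coordinate from each block, and $f_J=\frac1T\sum_{j\in J}h_j$.

For an example $(x,y)$ write $z_j=yx_j$. Let $Q_J$ be the distribution under which $y,z_1,\dots,z_N$ are independent signs, where $z_j$ has mean $b$ for $j\in J$ and all the other signs have mean $0$. The margin of $f_J$ is $v=\frac1T\sum_{j\in J}z_j$. We define $P_J$ as $Q_J$ conditioned on the event
\[
\mathcal E=\{|v-b|\le\eta\theta/2\}.
\]
The probability $\zeta=1-Q_J(\mathcal E)$ does not depend on $J$. By Hoeffding's inequality,
\begin{equation}\label{eq:zeta}
\zeta\le2\exp(-\eta^2W^c/8)\le\frac{t^2}{\theta^2W},
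\end{equation}
where the last step uses $\ln(\theta/t)\le W^{1/C}\le W^{c/2}$. The next claim is the first part of the lemma.

\begin{claim}
$\E_{P_J}[\ell_\theta(v)]\le\frac12(1-t/\theta)$.
\end{claim}
\begin{proof}
We must show that $\E_{P_J}[\min\{v,\theta\}]\ge t$. If $b=1$, then $v=1$ and this is clear. So let $b=(1+\eta)t$. If $t\ge\theta/2$, then $v\ge b-\eta\theta/2\ge t$ on $\mathcal E$, and we are done. If $t<\theta/2$, then $v\le(1+2\eta)\theta/2\le\theta$ on $\mathcal E$, so $\min\{v,\theta\}=v$. Under $Q_J$ the margin has mean $b$ and variance at most $1/T\le\theta^2$. By Cauchy--Schwarz and \eqref{eq:zeta},
\[
\big|\E_{P_J}[v]-b\big|=\frac{\big|\E_{Q_J}[(v-b)\mathbf 1_{\mathcal E^c}]\big|}{1-\zeta}\le2\theta\sqrt\zeta\le\frac{2t}{\sqrt W}\le\eta t.\qedhere
\]
\end{proof}

For the second part we first study the unconditioned experiment, in which $J$ is uniform and $S\sim Q_J^s$. Let $\pi$ be the posterior distribution of $J$ given $S$. Draw $J'$ and $J''$ independently from $\pi$, and let $V=|J'\cap J''|$ be their overlap.

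\begin{claim}\label{c:overlap}
Averaged over $S$, the overlap $V$ is binomial with $T$ trials and some success probability $\kappa\le W^{-8c}$.
\end{claim}
\begin{proof}
For each block consider its member of $J$ together with the values in $S$ of its variables $z_j$. These objects are independent and identically distributed across blocks. They are also independent of the labels and of the variables outside the blocks. So $\pi$ is a product of independent posteriors, one for each block, and $V$ is binomial.

Fix a block, and for $j$ in it let $L_j=\prod_{(x,y)\in S}(1+byx_j)$. Let $\E_0$ denote expectation over uniformly random signs. The data of the block have density $\frac1n\sum_jL_j$ with respect to the uniform distribution, and the posterior probability of $j$ is $L_j/\sum_iL_i$. With $\lambda=\eps/8$, Jensen's inequality gives
\begin{equation}\label{eq:kappa}
\kappa=\E_0\left[\frac1n\cdot\frac{\sum_jL_j^2}{\sum_jL_j}\right]\le\frac1n\E_0\Big[\max_jL_j\Big]\le\frac1n\Big(\sum_j\E_0\big[L_j^{1+\lambda}\big]\Big)^{1/(1+\lambda)},
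\end{equation}
where $0/0$ is read as $0$.

We have $e^w\le1+w+w^2$ for $w\le1$, and $u\ln^2u\le(u-1)^2$ for $u\ge0$. Thus $u^{1+\lambda}\le u+\lambda u\ln u+\lambda^2(u-1)^2$ for $u\in[0,2]$. Averaging over $u=1\pm b$ and using $b^2\le2K(b)$, we get
\[
\E_0\big[L_j^{1+\lambda}\big]\le\big(1+\lambda K(b)+\lambda^2b^2\big)^s\le\exp\big(\lambda(1+2\lambda)sK(b)\big)\le W^{\lambda(1-\eps/2)}.
\]
The last step follows from \eqref{eq:b}, the bound on $s$, and $(1+\eps/4)^2(1-\eps)\le1-\eps/2$. Since $\lambda/(1+\lambda)\ge\eps/9$, inequality \eqref{eq:kappa} now yields
\[
\kappa\le\big(W^{1-\eps/2}/n\big)^{\lambda/(1+\lambda)}\le W^{-\eps^2/36}=W^{-8c}.\qedhere
\]
\end{proof}

We next turn a small overlap into a small advantage. Let $\adv_J(g)=\E_{Q_J}[yg(x)]$, and set
\begin{equation}\label{eq:r}
\gamma=W^{-c}\cdot\frac t\theta,\qquad r=\frac{\gamma^2}{4b^2}\ge\frac{W^{-2c}}{9\theta^2},
\end{equation}
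where we used $b\le3t/2$. The factor $e^{-r/4}$ in the following claim will pay for the conditioning on $\mathcal E$.

\begin{claim}\label{c:adv}
In the unconditioned experiment, $\Pr[\adv_J(\A(S))\ge\gamma]\le W^{-2c}e^{-r/4}$.
\end{claim}
\begin{proof}
Take inner products with respect to the uniform distribution of $(x,y)$. The density of $Q_J$ is $1+\psi_J$, where $\psi_J=\prod_{j\in J}(1+byx_j)-1$. Since $yg(x)$ has mean zero under the uniform distribution,
\[
\adv_J(g)=\langle yg,\psi_J\rangle,\qquad\langle\psi_{J'},\psi_{J''}\rangle=(1+b^2)^{|J'\cap J''|}-1.
\]
Fix $S$ and the coins of $\A$. This fixes $g=\A(S)$, and $J$ has conditional distribution $\pi$. Let $B=\{J:\adv_J(g)\ge\gamma\}$. As $\|yg\|=1$, Cauchy--Schwarz gives
\[
\gamma^2\pi(B)^2\le\Big\|\sum_{J\in B}\pi(J)\psi_J\Big\|^2=\sum_{J',J''\in B}\pi(J')\pi(J'')\Big((1+b^2)^{|J'\cap J''|}-1\Big).
\]
We split the pairs by their overlap $V$. If $V\le r$, then $(1+b^2)^V-1\le e^{\gamma^2/4}-1\le\gamma^2/2$. If $V>r$, then by the binomial theorem
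\[
(1+b^2)^V-1\le b^2(2^V-1)\le b^22^{-r}(4^V-1).
\]
Hence $\gamma^2\pi(B)^2\le\frac12\gamma^2\pi(B)^2+b^22^{-r}\,\E[4^V-1\mid S]$, which rearranges to
\[
\pi(B)^2\le\frac{2^{-r}}{2r}\,\E[4^V-1\mid S].
\]
Now average over $S$ and the coins. By Claim~\ref{c:overlap}, $\E[4^V-1]=(1+3\kappa)^T-1\le3\kappa Te^{3\kappa T}$. By \eqref{eq:r},
\[
3\kappa T\le6W^{-7c}/\theta^2\le54W^{-5c}r\le W^{-4c}r\le r/10.
\]
Therefore $\E[\pi(B)^2]\le W^{-4c}2^{-r}e^{r/10}\le W^{-4c}e^{-r/2}$. The probability in the claim equals $\E[\pi(B)]$, which is at most the square root of this bound.
\end{proof}

We now return to $P_J$. For every $J$ we have $P_J\le Q_J/(1-\zeta)$ pointwise. Drawing $S$ from $P_J^s$ instead of $Q_J^s$ thus multiplies the probability of any event by at most $(1-\zeta)^{-s}\le e^{2\zeta s}$. Since $s\le2t^{-2}\ln W$, inequalities \eqref{eq:zeta} and \eqref{eq:r} give
\[
2\zeta s\le\frac{4\ln W}{\theta^2W}\le\frac r4.
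\]
By Claim~\ref{c:adv}, for uniform $J$ and $S\sim P_J^s$ we have $\adv_J(\A(S))<\gamma$ except with probability $W^{-2c}\le W^{-c}$. The total variation distance between $P_J$ and $Q_J$ is $\zeta\le\gamma/2$. So whenever $\adv_J(g)<\gamma$,
\[
\err_{P_J}(g)\ge\frac{1-\adv_J(g)}{2}-\zeta>\frac12-\gamma.
\]
This proves the second part of Lemma~\ref{l:hidden}, and with it Theorems~\ref{th:lower} and~\ref{th:convex}.

\section{Conclusions}
We raised the algorithmic lower bound of~\cite{GKLMN19} for separable data to its exact asymptotic value, and found the corresponding curve for convex margin losses. In the worst case a margin of $\theta$ gives no constant advantage until the sample size reaches $\ln(N\theta^2)/K(\theta)$. From there on, an algorithm designed for adversarial sequences is optimal for independent samples as well.

Three questions remain. The first is the exact curve when $\tau>0$ is the fraction of points with margin below $\theta$. The second is the range in which $N\theta^2$ stays bounded. The third concerns unlabeled data. Our construction hides the voters in the distribution of the points, whereas in~\cite{GKLMN19} that distribution is known to the learner. We do not know whether a learner who is given this distribution can beat guessing on separable data with far fewer than $\theta^{-2}\ln N$ labels.

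\end{document}
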